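# Approximate Reconstruction of Randomly-Projected Simplices from Their Skeleta in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P=AT$ be the image of the regular simplex with $n$ vertices under a uniformly random orthoprojector $A$ of rank $d=\lfloor\delta n\rfloor$, with $\delta\in(0,1)$ fixed. Let $k_*$ be the size of the smallest set of its points that fails to span a face. The faces with fewer than $k_*$ vertices are those of a simplex, and they are useless for estimating $A$.

We show that slightly larger faces reveal almost everything. For every fixed $\varepsilon>0$, the purely combinatorial list of faces with at most $k_*+\varepsilon n$ vertices determines the vertices of $P$, up to an orthogonal map, with mean-square error tending to zero in probability. It is even enough to know any one non-face $S$, together with the faces having at most $\varepsilon n$ vertices outside $S$.

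Weak neighborliness governs the cost of collecting this information. Suppose we may ask whether sets of at most $\rho d$ vertices span faces. Below the Vershik–Sporyshev threshold $\rho_{VS}(\delta)$, exponentially many questions are needed to beat a blind guess. Above it, $e^{o(n)}$ questions suffice for vanishing error. We count questions, not computing time.

**Key Words and Phrases:** Neighborly Polytopes. Reconstruction from Skeleta. Convex Hull of Gaussian Sample. Gale Duality. Query Complexity.

## 1 Introduction

Let $T=T^{n-1}$ be the standard simplex in $\mathbb R^n$, let $A$ be a uniformly distributed $d\times n$ matrix with orthonormal rows, and put $P=AT$. Affentranger and Schneider [1] and Vershik and Sporyshev [18] counted the faces of $P$. For $d\sim\delta n$, Donoho and Tanner [9] found $\rho_N(\delta)>0$ such that, for $\rho<\rho_N(\delta)$, the $\lfloor\rho d\rfloor$-skeleton of $P$ is with high probability that of $T$. Up to this dimension, almost all projections look alike.

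We ask how much further one must go before the skeleton tells *which* projection was used. The answer is that any positive proportion beyond the point where neighborliness ends is enough.

### 1.1 Earlier Work on Reconstruction

Classical theorems recover combinatorics from combinatorics. By Perles and Dancis [6], the $\lfloor d/2\rfloor$-skeleton determines the face lattice within the class of simplicial $d$-polytopes; see Bayer's survey [4]. Results that recover geometry use additional real-valued data, such as the affine stresses studied by Novik and Zheng [16].

Geometry has been recovered from combinatorial data for many points in the plane. Goaoc et al. [12] prove projective rigidity for limits of order types, and Díaz, McDiarmid and Mitsche [8] locate random points from their distance orderings. Here the dimension is proportional to the number of points. Moreover, the skeleton we use can be so close to that of a simplex that only an exponentially small fraction of its possible faces is absent.

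### 1.2 Faces as Data

Write $a_1,\dots,a_n$ for the columns of $A$. Almost surely they are in general position, so $P$ is simplicial. Call $S\subset[n]$ a *face* if the $a_i$, $i\in S$, are the vertices of a proper face of $P$, and a *non-face* otherwise. Subsets of faces are faces. Let $k_*$ be the smallest size of a non-face, so that $P$ is $(k_*-1)$-neighborly and no more.

Faces are unchanged by orthogonal maps of $\mathbb R^d$, so we compare orthoprojectors by
$$D(A,A')=n^{-1}\|A^\top A-A'^\top A'\|_F^2 .$$
In terms of principal angles, $nD=2\sum\sin^2\theta_j\ge2\sum(1-\cos\theta_j)$. Therefore
$$\min_{O\in O(d)}\ \frac1n\sum_i|Oa_i'-a_i|^2\le D(A,A').\tag{1.1}$$
For scale, $|a_i|^2\approx\delta$. A *blind guess*, meaning an orthoprojector independent of $A$, has $D\to2\delta(1-\delta)$ in probability. All estimators below take values among the $d\times n$ orthoprojectors.

### 1.3 Asymptotic Results

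Throughout, $\delta\in(0,1)$ is fixed, $d=\lfloor\delta n\rfloor$, and $n\to\infty$.

**Theorem 1 (Main Result).** *Fix $\varepsilon>0$.*

*(i) There is an estimator $\hat A$, depending only on the list of faces of $P$ with at most $k_*+\varepsilon n$ vertices, such that $D(\hat A,A)\to0$ in probability.*

*(ii) Every estimator depending only on the list of faces with fewer than $k_*$ vertices has $D(\hat A,A)\to2\delta(1-\delta)$ in probability.*

The threshold is the actual neighborliness of $P$, and the proof needs no formula for it. Part (ii) is easy. Part (i) follows from a local and deterministic statement.

**Theorem 2.** *There are sets $\mathcal R_n$ of orthoprojectors, with $\mathrm{Prob}\{A\in\mathcal R_n\}\to1$, such that the following holds for all $\varepsilon,\zeta>0$ and $n\ge n_0(\delta,\varepsilon,\zeta)$. Let $A,A'\in\mathcal R_n$, and let $S$ be any non-face of $AT$. If $AT$ and $A'T$ have the same faces among the sets $F$ with $|F\setminus S|\le\varepsilon n$, then $D(A,A')\le\zeta$.*

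Thus the faces around a single non-face locate nearly all the vertices, including those outside it.

The sets $\mathcal R_n$ are defined in Section 2.2. Some normalization of $A'$ is needed, since projective images of $P$ have the same faces. We obtain no rate of convergence, and we do not claim to locate every vertex or to recover the whole face lattice.

### 1.4 The Cost of Reconstruction

A *$k$-procedure* asks whether sets of size at most $k$ are faces, and then outputs an estimate $\hat A$. It may be adaptive and randomized, and its computing power is unlimited. Let
$$\varphi_k=1-f_{k-1}(P)/f_{k-1}(T)$$
be the proportion of $k$-sets lost in the projection. This is the quantity bounded in [9, 18]. Up to a slack in $k$ and subexponential factors, its reciprocal is the number of questions needed.

**Theorem 3.** *Let $1\le k=k(n)\le d$, and fix $t,\varepsilon,\zeta>0$.*

*(i) For any $k$-procedure, the probability that it stops within $t/\varphi_k$ questions with $D(\hat A,A)<2\delta(1-\delta)-\zeta$ is at most $t+o(1)$.*

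*(ii) There is a $(k+\varepsilon n)$-procedure with the following property. With probability tending to one, either $\varphi_k=0$, or the procedure stops within $n/\varphi_k+e^{\varepsilon n}$ questions with $D(\hat A,A)\le\zeta$.*

**Corollary 1.1.** *Fix $\rho\in(0,1)$ and consider $\lfloor\rho d\rfloor$-procedures.*

*(a) If $\rho<\rho_N(\delta)$, none does asymptotically better than a blind guess.*

*(b) If $\rho<\rho_{VS}(\delta)$, there is $c>0$ such that none asking at most $e^{cn}$ questions does asymptotically better than a blind guess.*

*(c) If $\rho>\rho_{VS}(\delta)$, one achieves $D\to0$ in probability with $e^{o(n)}$ questions.*

*(d) There is $\rho_1(\delta)<\rho_{VS}(\delta)$ such that, if $\rho>\rho_1(\delta)$, one achieves $D\to0$ in probability.*

So for every $\delta$ there is a range of $\rho$ in which reconstruction is possible but exponentially expensive. We do not know whether polynomially many questions suffice in (c).

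### 1.5 Applications

#### 1.5.1 Gaussian Point Clouds

Let $X_1,\dots,X_n$ be i.i.d. Gaussian in $\mathbb R^d$ with nonsingular covariance. Let $\tilde X_i$ be the same points standardized to sample mean zero and identity sample covariance, so that $|\tilde X_i|^2$ has average $d$.

**Corollary 1.2.** *Fix $\varepsilon>0$, and let $k_*$ be the smallest size of a non-face of the convex hull. From the list of its faces with at most $k_*+\varepsilon n$ vertices one can construct points $\hat X_i$ with*
$$\min_{O\in O(d)}\ n^{-1}\sum_i|O\hat X_i-\tilde X_i|^2=o_P(d).$$

#### 1.5.2 Sparse Solution by Linear Programming

Consider minimizing $\sum x_i$ subject to $Ax=Ax_0$, $x\ge0$, where $x_0\ge0$ has support $S\ne[n]$. The unique solution is $x_0$ unless some nonzero $v\in\ker A$ is nonnegative off $S$ and has $\sum v_i\le0$.

If $\delta<1/2$, then with high probability $\ker A$ contains a strictly positive vector, by Wendel's theorem [19]. Adding a multiple of it, we may require $\sum v_i=0$. By Section 2.1, the program then succeeds exactly when $S$ is a face. So, for $\delta<1/2$, our results describe when the mere record of successes and failures of this decoder discloses the measurement matrix.

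### 1.6 Contents

Section 2 proves Theorems 1 and 2 and Corollary 1.2 from four lemmas, which are justified in Sections 3 and 4. Section 5 proves Theorem 3 and Corollary 1.1.

Several ingredients are borrowed. Property (R1) below is of Kashin's type [14], and (R2) is a uniform version of the Diaconis–Freedman phenomenon [7]. Reading a linear functional from signs is the idea of one-bit sensing [17], although here both the functionals and the vectors are unknown. The choice of a vertex in Section 2.4 follows Beck and Fiala [5]. Our cores resemble the isostatic contact sets in the theory of jamming [10].

## 2 Reconstruction Near a Non-Face

On $\mathbb R^n$ we use the *normalized* quantities
$$\langle u,v\rangle=n^{-1}\sum u_iv_i,\qquad\|v\|^2=\langle v,v\rangle,\qquad\|v\|_1=n^{-1}\sum|v_i|.$$
The words "unit" and "orthonormal" refer to these. We write $|\cdot|$ for the usual Euclidean norm, $v_\pm$ for positive and negative parts, and $v_I$ for $v$ with its coordinates outside $I$ set to zero. The orthogonal projector onto a subspace $L$ is $\Pi_L$.

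### 2.1 Affine Dependencies

Let $H=\{v:\sum v_i=0\}$ and $L=H\cap\ker A$. Then $L$ is a uniformly distributed subspace of $H$ of dimension $m=n-d-1$. The same is true of the space of affine dependencies of a Gaussian sample [3, 11].

Call $I\subset[n]$ *feasible* for $L$ if some nonzero $v\in L$ is nonnegative on $I$. For points in general position, Gale's criterion [13, §5.4] says that $S$ is a non-face exactly when its complement is feasible.

Since $\Pi_{\ker A}-\Pi_L$ is a projector of rank one,
$$\Big|\sqrt{nD(A,A')}-\|\Pi_L-\Pi_{L'}\|_F\Big|\le2.\tag{2.1}$$

### 2.2 Regular Subspaces

Put $L_Y=\{v\in L:v_Y=0\}$. For vectors $g^1,\dots,g^q$, let $\nu_i(g)$ be the empirical distribution of the $q$ numbers $g_i^1,\dots,g_i^q$. Let $W_1$ be the Wasserstein distance, that is, the $L^1$ distance between distribution functions. Consider three properties of $L$.

**(R0)** No nonzero $v\in L$ has $m$ zero coordinates. This is general position.

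**(R1)** $\|v_I\|\ge\sigma(\alpha)\|v\|$ whenever $v\in L$ and $|I|\ge m+\alpha n$. Also $\|\Pi_Ly\|\ge\sigma(\alpha)\|y\|$ whenever $y\in\mathbb R^n$ has at most $m-\alpha n$ nonzero coordinates.

**(R2)** Whenever $q\le m-|Y|\le n/q^2$ and $g^1,\dots,g^q\in L_Y$ are orthonormal,
$$n^{-1}\sum_{i\notin Y}W_1\big(\nu_i(g),N(0,1/\delta)\big)\le C_0/\sqrt q .$$

**Lemma 2.1.** *There are a function $\sigma:(0,\infty)\to(0,1)$ and a constant $C_0$, depending only on $\delta$, such that for each fixed $j$, with probability tending to one, $L$ satisfies (R0), (R1) for all $\alpha\ge1/j$, and (R2) for all $q\le j$.*

The conclusion persists for some sequence $j=j_n$ tending slowly to infinity. Fix such a sequence.

**Definition 1.** An $m$-dimensional subspace $L\subset H$ is *regular* if it has these properties with $j=j_n$. The set $\mathcal R_n$ consists of the orthoprojectors $A$ for which $H\cap\ker A$ is regular.

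For regular $L$, fixed $\alpha>0$, $\sigma=\sigma(\alpha)$ and large $n$, we have four consequences.

**(C1)** A unit $v\in L$ has fewer than $m+\alpha n$ coordinates with $|v_i|<\sigma$.

This is immediate from (R1).

**(C2)** If $\|\Pi_Lw\|<\sigma\|w\|/2$, then more than $m-\alpha n$ coordinates satisfy $|w_i|\ge\sigma\|w\|/4$.

Otherwise let $y$ consist of those coordinates. Then $\|w-y\|\le\sigma\|w\|/4$ and $\|y\|\ge3\|w\|/4$, so (R1) gives $\|\Pi_Lw\|\ge\sigma\|w\|/2$.

**(C3)** If $v\in L$ and $|Y|\le m-\alpha n$, then $\mathrm{dist}(v,L_Y)\le\|v_Y\|/\sigma$.

Indeed, the restriction map $L\to\mathbb R^Y$ has adjoint $y\mapsto\Pi_Ly$. It therefore has a right inverse of norm at most $1/\sigma$.

**(C4)** There is $c_0=c_0(\delta)>0$ such that every unit $v\in L$ has at least $c_0n$ coordinates that are at most $-c_0$.

By (C1) and $\sum v_i=0$, we have $\|v_-\|_1=\|v\|_1/2\ge b$, where $b=\delta\sigma(\delta/2)/4$. Coordinates in $(-b/2,0)$ contribute at most $b/2$. By Cauchy–Schwarz, at least $b^2n/4$ coordinates are at most $-b/2$. Take $c_0=b^2/4$.

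### 2.3 Cores

We prove Theorem 2 by contradiction. If it fails for some $\varepsilon<1$ and $\zeta$, then along a sequence of $n$ there are regular subspaces $L,L'$ and an $L$-feasible set $I_0$ such that
$$\text{a set $I$ with }|I_0\setminus I|\le\varepsilon n\text{ is feasible for $L$ if and only if it is feasible for }L',\tag{2.2}$$
while, by (2.1),
$$\|\Pi_L-\Pi_{L'}\|_F^2\ge\zeta n/2.\tag{2.3}$$
Enlarging $I_0$ preserves (2.2), so we take $I_0$ to be a maximal feasible set.

From here to the end of Section 3, sets and vectors are sequences indexed by $n$, constants do not depend on $n$, and $n$ is large. Feasibility refers to $L$ unless stated otherwise.

**Definition 2.** A *core* is a set $Y$ of size $m-\lfloor\sqrt n\rfloor$ that supports a vector $w\ge0$ with $\|w\|_1=1$ and $\|\Pi_Lw\|=o(1)$.

The first lemma holds for any regular subspace. It says that a solution with too few small coordinates leaves room for more constraints.

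**Lemma 2.2.** *Fix $\alpha,s>0$. Let $v\in L$ be a unit vector that is nonnegative on $I$, with $v_i<s$ for at most $m-3\alpha n$ indices $i\in I$. If $|J|\le\alpha n$ and $\|v_J\|<\alpha s\sigma(\alpha)/4$, then $I\cup J$ is feasible.*

The second says that a core leaves no such room.

**Lemma 2.3.** *Every maximal feasible set has at least $m+c_0n-1$ elements and contains a core. Every core $Y$ has the following properties.*

*(a) If $v\in L$, $\|v\|\le1$ and $\|(v_Y)_-\|=o(1)$, then $\|v_Y\|_1=o(1)$.*

*(b) Given $\beta\in(0,1)$ and a unit vector $z\in\mathbb R^n$, there are a constant $\theta>0$ and a set $J$, with $|J|\le\beta n$ and $\|z_J\|\le\beta$, such that*
$$\|(v_{Y\cup J})_-\|\ge\theta\|v\|\qquad\text{for all }v\in L.$$

The third turns combinatorial agreement into metric agreement.

**Lemma 2.4.** *Assume (2.2). Let $I$ be a maximal feasible set with $|I_0\setminus I|\le\varepsilon n/2$, and let $v\in L$ be a unit vector that is nonnegative on $I$. Then $\min_{v'\in L'}\|v-v'\|_1=o(1)$.*

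### 2.4 Proof of Theorem 2

We construct a vector $v$ as in Lemma 2.4 that is correlated with a bounded vector orthogonal to $L'$.

The left side of (2.3) is twice the sum of the squared singular values of $\Pi_L$ on $L'^\perp$. These singular values are at most one. So there are a constant $b>0$ and a subspace $V\subset L'^\perp$ with
$$\dim V\ge bn,\qquad\|\Pi_Ly\|\ge b\|y\|\quad(y\in V).$$
Set
$$c_1=c_0\sigma(c_0/4)/3,\qquad\gamma=\min\{b/4,\ \varepsilon/2,\ c_0/4,\ c_1^2/4\},\qquad\alpha=\gamma/5.$$

*A dual certificate.* Choose a core $Y\subset I_0$ and a unit $v^0\in L$ that is nonnegative on $I_0$. Take $J$ and $\theta$ from Lemma 2.3(b), with $z=v^0$ and $\beta<\alpha\sigma(\alpha)^2/4$. The compact convex set
$$\{\Pi_Lw:\ w\ge0,\ \mathrm{supp}\,w\subset Y\cup J,\ \|w\|\le1/\theta\}$$
has support function $\|(v_{Y\cup J})_+\|/\theta\ge\|v\|$ on $L$. Hence it contains the unit ball of $L$, and there is such a $w$ with
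$$\Pi_Lw=-\Pi_L\mathbf 1_{I_0}.\tag{2.4}$$

*Cancelling part of the certificate.* The space
$$\mathcal E=\{(x,y)\in\mathbb R^Y\times V:\ \Pi_Lx=\Pi_Ly\}$$
has dimension at least $|Y|+bn-m\ge bn-\sqrt n$. Within it consider the polytope
$$|x_i|\le w_i\quad(i\in Y),\qquad|y_i|\le K\quad(i\in[n]),$$
which contains the origin. Its points satisfy $b\|y\|\le\|x\|\le1/\theta$. For a large constant $K$, therefore, at most $bn/3$ indices have $|y_i|=K$.

Let $(x,y)$ be a vertex. At least $\dim\mathcal E$ of the listed conditions hold with equality, so $|x_i|=w_i$ for at least $bn/2$ indices in $Y$. After changing the sign of $(x,y)$ if necessary, we find $R\subset Y$ with $|R|=\lfloor\gamma n\rfloor$ and $x=w$ on $R$. Thus
$$w-x\ge0,\qquad\mathrm{supp}(w-x)\subset(I_0\cup J)\setminus R.\tag{2.5}$$

*A new maximal set.* By Lemma 2.3(a), $v_i^0<\sigma(\alpha)$ for all but $o(n)$ indices in $R$. By (C1), the number of $i\in I_0\setminus R$ with $v^0_i<\sigma(\alpha)$ is at most
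$$m+\alpha n-\gamma n+o(n)\le m-3\alpha n.$$
Lemma 2.2 shows that $(I_0\cup J)\setminus R$ is feasible. Extend it to a maximal feasible set $I$, and let $v\in L$ be a unit vector that is nonnegative on $I$. Note that $|I_0\setminus I|\le\varepsilon n/2$.

*The contradiction.* We have $|I_0\setminus R|\ge m+3c_0n/4-1$. By (C1), $v_i\ge\sigma(c_0/4)$ for at least $c_0n/3$ indices in this set. Hence
$$\langle\mathbf 1_{I_0},v\rangle\ge c_1-\sqrt\gamma\ge c_1/2 .$$
By (2.4) and (2.5),
$$0\le\langle w-x,v\rangle=-\langle\mathbf 1_{I_0},v\rangle-\langle y,v\rangle,$$
so $\langle y,v\rangle\le-c_1/2$. But $y\perp L'$ and $\max|y_i|\le K$, so Lemma 2.4 gives
$$|\langle y,v\rangle|\le K\min_{v'\in L'}\|v-v'\|_1=o(1).$$
This contradiction proves Theorem 2. ∎

### 2.5 Proof of Theorem 1

For (i), let $\hat A$ be any member of $\mathcal R_n$ with the observed list of faces, and choose it arbitrarily if there is none. If $A\in\mathcal R_n$, apply Theorem 2 with $S$ a non-face of size $k_*$. Every $F$ with $|F\setminus S|\le\varepsilon n$ has at most $k_*+\varepsilon n$ elements, so its hypothesis holds.

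For (ii), we use concentration on the rotation group [15, Chapter 5]. If $h$ is $\lambda$-Lipschitz on $SO(N)$ in the Frobenius norm and $U$ is Haar distributed, then
$$\mathrm{Prob}\{h(U)>\mathbb Eh+t\}\le\exp(-cNt^2/\lambda^2),\tag{2.6}$$
with $c>0$ absolute.

For fixed $A_0$ we have $nD(A_0,A)=2d-2\,\mathrm{tr}(A_0^\top A_0A^\top A)$. The trace has mean $d^2/n$, and it is a $2\sqrt d$-Lipschitz function of a random rotation of $\mathbb R^n$. So for fixed $t>0$ and large $n$,
$$\mathrm{Prob}\{|D(A_0,A)-2\delta(1-\delta)|>t\}\le2e^{-c't^2n^2}.\tag{2.7}$$
The list in (ii) is a function of $k_*$, so the estimator takes at most $n$ values. A union bound finishes the proof. ∎

For Corollary 1.2, let $L$ be the space of affine dependencies of the sample. The argument for (i) involves only $L$, and it yields $\hat L$ with $\|\Pi_L-\Pi_{\hat L}\|_F^2=o_P(n)$. The matrix with columns $\tilde X_i/\sqrt n$ is an orthoprojector with row space $H\cap L^\perp$. Define the $\hat X_i$ from $H\cap\hat L^\perp$ in the same way, and apply (1.1). ∎

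## 3 Properties of Cores

### 3.1 Adding Constraints

We prove Lemma 2.2. If $I\cup J$ is infeasible, Gordan's theorem of the alternative gives a unit vector $w\ge0$, supported on $I\cup J$ and orthogonal to $L$. By (C2), $w_i\ge\sigma(\alpha)/4$ for more than $m-\alpha n$ indices. At least $\alpha n$ of these lie in $I$ and have $v_i\ge s$. Therefore
$$0=\langle w,v\rangle\ge\alpha s\sigma(\alpha)/4-\|v_J\|>0,$$
which is impossible. ∎

### 3.2 Existence and Rigidity of Cores

We prove Lemma 2.3. Let $I$ be a maximal feasible set.

*Size.* By (R0), every set of at most $m$ indices is feasible, so $|I|\ge m$. The cone $\{v\in L:v_I\ge0\}$ is then nonzero and contains no line. A generator of one of its extreme rays vanishes at $m-1$ indices of $I$. By (C4), applied to its negative, this generator has at least $c_0n$ positive coordinates. These all belong to $I$, by maximality. Hence $|I|\ge m+c_0n-1$.

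*Existence of a core.* By the minimax theorem,
$$\kappa:=\max_{v\in L,\,\|v\|\le1}\ \min_{i\in I}v_i=\min\{\|\Pi_Lw\|:\ w\ge0,\ \mathrm{supp}\,w\subset I,\ \|w\|_1=1\}.$$
Suppose $\kappa\ge s>0$ along a subsequence, and let $v$ be a maximizer. By (C4), at least $c_0n$ indices lie outside $I$, so one of them, say $j$, has $v_j^2\le1/c_0$. Lemma 2.2, with $J=\{j\}$ and $\alpha=(1-\delta)/4$, makes $I\cup\{j\}$ feasible. This contradicts maximality, so $\kappa=o(1)$.

By Carathéodory's theorem, some minimizer $w$ has at most $m+1$ nonzero coordinates. Let $Y\subset I$ index its $m-\lfloor\sqrt n\rfloor$ largest coordinates. At most $\sqrt n+1$ nonzero coordinates remain, each of size at most $n/|Y|=O(1)$. Thus $\|w-w_Y\|=o(1)$, and $w_Y/\|w_Y\|_1$ shows that $Y$ is a core.

*Property (a).* Let $w$ be as in Definition 2. Then $\|w\|\ge1$, so (C2) applies for every fixed $\alpha$. It gives $w_i\ge\sigma(\alpha)\|w\|/4$ for all but $\alpha n$ indices of $Y$. In particular $\|w\|=O(1)$, because $\|w\|_1=1$. Now
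$$n^{-1}\sum_iw_i|v_i|=\langle\Pi_Lw,v\rangle+2\langle w,v_-\rangle=o(1).$$
Using Cauchy–Schwarz on the exceptional indices, we get $\|v_Y\|_1\le\sqrt\alpha+o(1)$. Since $\alpha$ is arbitrary, (a) follows.

*Property (b).* Let $J$ contain each index independently with probability $\tau=\beta^2/4$. By Markov's inequality, both $|J|\le\beta n$ and $\|z_J\|\le\beta$ hold with probability at least $1/2$.

Put $\xi=\frac13c_0\sqrt{c_0\tau/2}$. For each $Y'\subset Y$ of size $m-\lceil\alpha n\rceil$, choose a $\xi$-net of the unit sphere of $L_{Y'}$, a space of dimension $\lceil\alpha n\rceil$. If the constant $\alpha$ is small enough, the total number of net points is at most
$$(3/\xi)^{\lceil\alpha n\rceil}\sum_{j\le\lceil\alpha n\rceil}\binom nj\le e^{c_0\tau n/16}.$$
Each net point $p$ has at least $c_0n$ coordinates that are at most $-c_0$. By Chernoff's bound, $J$ contains at least $c_0\tau n/2$ of them, except with probability $e^{-c_0\tau n/8}$. We can therefore fix $J$ satisfying the two size conditions and
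$$\|(p_J)_-\|\ge3\xi\qquad\text{for every net point }p.$$

If no $\theta$ works for this $J$, then along a subsequence there are unit vectors $v\in L$ with $\|(v_{Y\cup J})_-\|=o(1)$. By (a), $\|v_Y\|_1=o(1)$. Discarding from $Y$ the indices where $|v_i|$ is largest, we obtain a set $Y'$ as above on which $v$ is uniformly $o(1)$. By (C3), $v$ is within $2\xi$ of a net point. Hence $\|(v_J)_-\|\ge\xi$, a contradiction. ∎

### 3.3 Cores Are Visible in the Skeleton

The next lemma extends Lemma 2.3(a) from $L$ to $L'$.

**Lemma 3.1.** *Assume (2.2). Let $Y$ be a core for $L$, and let $I\supset Y$ satisfy $|I_0\setminus I|\le3\varepsilon n/4$. If $u\in L'$ is a unit vector that is nonnegative on $I$, then $\|u_Y\|_1=o(1)$.*

*Proof.* Suppose not. Along a subsequence there is then a constant $b>0$ with $u_i\ge b$ for at least $bn$ indices in $Y$. Set
$$\alpha=\min\{b/3,\varepsilon/20\},\qquad s=\min\{b,\sigma(\alpha)\},\qquad N=\{i\in I:u_i<s\}.$$
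Then $|N|<m+\alpha n$ by (C1), and $|N\cap Y|\le m-3\alpha n$. Deleting at most $4\alpha n+1$ elements of $N\setminus Y$ from $I$, we obtain $I'\supset Y$ with $|I'\cap N|\le m-3\alpha n$.

Take $J$ from Lemma 2.3(b), with $z=u$ and $\beta<\alpha s\sigma(\alpha)/4$. The set $I'\cup J$ is infeasible for $L$, because it contains $Y\cup J$. It is feasible for $L'$, by Lemma 2.2. Since $|I_0\setminus I'|\le\varepsilon n$, this contradicts (2.2). ∎

### 3.4 From Signs to Coordinates

We prove Lemma 2.4. The idea is to perturb $v$ in many directions that vanish on a core. The frequency with which the $i$-th coordinate is nonnegative then encodes $v_i$, and $L'$ must reproduce these frequencies.

*Step 1: Perturbations.* Choose a core $Y\subset I$, so that $\|v_Y\|_1=o(1)$ by Lemma 2.3(a). Let $g^1,g^2,\dots$ be an orthonormal basis of $L_Y$, which has dimension $\lfloor\sqrt n\rfloor$. Put $\alpha=\varepsilon/10$ and $\eta=\sigma(\alpha)\sqrt\alpha<1$, and define
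$$v^a=v+\eta g^a,\qquad I^a=\{i:v_i^a\ge0\}\supset Y.$$

An index in $I\setminus I^a$ lies outside $Y$ and has either $0\le v_i<\sigma(\alpha)$ or $|g_i^a|>\alpha^{-1/2}$. There are at most $\alpha n+o(n)$ indices of the first kind, by (C1), because $Y$ already contains $m-o(n)$ indices with $|v_i|<\sigma(\alpha)$. There are at most $\alpha n$ of the second kind. Hence $|I_0\setminus I^a|\le3\varepsilon n/4$.

The set $I^a$ is feasible for $L$, and so for $L'$. Choose a unit $u^a\in L'$ that is nonnegative on $I^a$. Then
$$v_i^a\ge0\ \Longrightarrow\ u_i^a\ge0,\tag{3.1}$$
and Lemma 3.1 gives $\|u_Y^a\|_1=o(1)$ for each fixed $a$.

*Step 2: A Gaussian subfamily.* Fix a large integer $q$. By Ramsey's theorem there is $Q=Q(q)$ such that, among $u^1,\dots,u^Q$, some $q$ vectors have all their pairwise inner products within $q^{-2}$ of a common value. Write this value as $1-s^2$, with $s\in[0,\sqrt2]$. Relabel these vectors, and the corresponding $v^a$ and $g^a$, by $1,\dots,q$.

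Discard from $Y$ the indices where $\sum_a|u_i^a|$ is largest, leaving a set $Y'$ of size $m-\lfloor n/q^2\rfloor$. Each $u^a$ is uniformly $o(1)$ on $Y'$. By (C3), its projection $\tilde u^a$ onto $L'_{Y'}$ satisfies $\|\tilde u^a-u^a\|=o(1)$. Let $\bar u$ be the mean of the $\tilde u^a$, so that $\|\bar u\|\le1$.

The Gram matrix of the $\tilde u^a$ is $s^2\mathrm{Id}+(1-s^2)\mathbf 1\mathbf 1^\top+E$, where all entries of $E$ have modulus at most $q^{-2}+o(1)$. Thus
$$\|\bar u\|^2+s^2=1+O(1/q)+o(1),\qquad\|\bar u_Y\|_1=o(1).\tag{3.2}$$

Let $Z:\mathbb R^q\to L'_{Y'}$ have columns $\tilde u^a-\bar u$, and put $M=\mathrm{Id}-\mathbf 1\mathbf 1^\top/q$. Then
$$Z^*Z-s^2\mathrm{Id}=-s^2\mathbf 1\mathbf 1^\top/q+MEM,$$
which has trace norm at most $2+1+o(1)\le4$. Write $Z=U(Z^*Z)^{1/2}$ with $U:\mathbb R^q\to L'_{Y'}$ an isometry, and let $h^1,\dots,h^q$ be the orthonormal columns of $U$. If $\lambda_j$ are the eigenvalues of $Z^*Z$, then
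$$\sum_a\|\tilde u^a-\bar u-sh^a\|^2=\sum_j(\sqrt{\lambda_j}-s)^2\le\sum_j|\lambda_j-s^2|\le4 .$$
Consequently $q^{-1}\sum_a\|u^a-\bar u-sh^a\|\le2/\sqrt q+o(1)$.

Apply (R2) to the $g^a\in L_Y$ and to the $h^a\in L'_{Y'}$. Write $\mu_i$ and $\mu_i'$ for the empirical distributions of $(v_i^a)_{a\le q}$ and $(u_i^a)_{a\le q}$. We obtain
$$\frac1n\sum_{i\notin Y}\Big[W_1\big(\mu_i,N(v_i,\eta^2/\delta)\big)+W_1\big(\mu_i',N(\bar u_i,s^2/\delta)\big)\Big]\le\frac C{\sqrt q}+o(1),\tag{3.3}$$
with $C$ depending only on $\delta$.

*Step 3: Comparing frequencies.* The objects $v$, $Y$ and $\eta$ do not depend on $q$. We may therefore let $q\to\infty$ so slowly that all the error terms in (3.2) and (3.3) tend to zero. It suffices to prove the lemma along subsequences on which $s$ converges.

Call $i\notin Y$ *good* if both distances in (3.3) are below a threshold, chosen to tend to zero so slowly that all but $o(n)$ indices outside $Y$ are good. The law $N(v_i,\eta^2/\delta)$ has uniformly bounded density. So (3.1) gives, uniformly over good $i$,
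$$\mu_i'[0,\infty)\ \ge\ \mu_i[0,\infty)=\Phi(\sqrt\delta\,v_i/\eta)+o(1),\tag{3.4}$$
where $\Phi$ is the standard normal distribution function.

Suppose $s\to0$. Then $\|\bar u\|\to1$, and by (C4) at least $c_0n$ indices have $\bar u_i\le-c_0/2$. Only $o(n)$ of them lie in $Y$, by (3.2), and at most $c_0n/4$ have $|v_i|>2/\sqrt{c_0}$. Among the rest there is a good index. At that index the left side of (3.4) tends to zero, while the right side is bounded away from zero. This is impossible.

Thus $s$ has a positive limit, and $v'=(\eta/s)\bar u\in L'$ has bounded norm. Now (3.4) reads
$$\Phi(\sqrt\delta\,v_i'/\eta)\ge\Phi(\sqrt\delta\,v_i/\eta)-o(1).$$
For each constant $K$, it follows that $v_i'\ge v_i-o(1)$ uniformly over the good indices with $|v_i|,|v_i'|\le K$. The other indices outside $Y$ contribute $O(1/K)+o(1)$ to $\|v'-v\|_1$, by Chebyshev and Cauchy–Schwarz. The indices in $Y$ contribute $o(1)$. As $K$ is arbitrary, $\|(v'-v)_-\|_1=o(1)$.

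Finally, both $v$ and $v'$ have coordinate sum zero. Hence
$$\|v'-v\|_1=2\|(v'-v)_-\|_1=o(1).\qquad∎$$

## 4 Justifying Regularity

We prove Lemma 2.1. Realize $L$ as the column space of
$$B=(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)\,G,$$
where $G$ is an $n\times m$ standard Gaussian matrix. Property (R0) holds almost surely, and $\|B\|_{op}\le3\sqrt n$ with probability tending to one.

### 4.1 Property (R1)

The property weakens as $\alpha$ grows. It is therefore enough to treat each fixed $\alpha=1/j\le\min\{\delta,1-\delta\}/4$, and to extend $\sigma$ as a step function.

Let $|I|$ equal $\lceil m+\alpha n\rceil$ or $\lfloor m-\alpha n\rfloor$. The rows of $B$ in $I$ form a matrix $B_I=\Sigma^{1/2}G^I$, where $G^I$ is standard Gaussian and $\Sigma$ has eigenvalues $1$ and $1-|I|/n\ge\delta/2$. When $\|B\|_{op}\le3\sqrt n$, we have $\|G^I\|_{op}\le K\sqrt n$ with $K=3\sqrt{2/\delta}$.

Up to transposition, $G^I$ is $N\times M$ with $M+\alpha n\le N\le n$. For $t<1$, a $(t/K)$-net of the sphere in $\mathbb R^M$ and the Gaussian density bound give
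$$\mathrm{Prob}\{s_{\min}(G^I)\le t\sqrt n,\ \|G^I\|_{op}\le K\sqrt n\}\le(3K/t)^M\big(2t\sqrt{en/N}\big)^N\le C^nt^{\alpha n}.$$
For small $t=t(\alpha,\delta)$ this beats the union over all $I$. So with probability tending to one, $s_{\min}(B_I)\ge t'\sqrt n$ for all these $I$, where $t'=t\sqrt{\delta/2}$.

For the larger sets this gives $|B_Ix|\ge(t'/3)|Bx|$. For $y$ supported on one of the smaller sets it gives
$$t'\sqrt n\,|y|\le|B^\top y|=|B^\top\Pi_Ly|\le3\sqrt n\,|\Pi_Ly|.$$
Thus (R1) holds with $\sigma=t'/3$.

### 4.2 Property (R2)

Fix $q$, and fix $Y$ with $r=m-|Y|\in[q,n/q^2]$. The space $H_Y=\{v\in H:v_Y=0\}$ has dimension $N=d+r$. By rotational invariance, $L_Y$ has the law of $UL_0$, where $L_0\subset H_Y$ is a fixed $r$-dimensional subspace and $U$ is a Haar rotation of $H_Y$.

Let $\Lambda(g)$ be the left side of (R2). Then
$$|\Lambda(g)-\Lambda(\tilde g)|\le q^{-1}\sum_a\|g^a-\tilde g^a\|\le q^{-1/2}\Big(\sum_a\|g^a-\tilde g^a\|^2\Big)^{1/2}.\tag{4.1}$$

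Take a fixed orthonormal $q$-frame $e$ in $L_0$, and let $g=Ue$. For $i\notin Y$, the vector $(g_i^1,\dots,g_i^q)$ has the law of
$$\sqrt{nN/(N+1)}\ |\xi|^{-1}(\xi_1,\dots,\xi_q),\qquad\xi\sim N(0,\mathrm{Id}_N).$$
The scalar factor differs from $\delta^{-1/2}$ by $O(q^{-2})+o(1)$ in $L^2$. The empirical law of $q$ standard normals has expected $W_1$-distance at most $q^{-1/2}\int\sqrt{\Phi(1-\Phi)}$ from $N(0,1)$. Hence $\mathbb E\Lambda(Ue)\le C_1/\sqrt q$ for large $n$, uniformly in $Y$.

By (4.1), $U\mapsto\Lambda(Ue)$ is $q^{-1/2}$-Lipschitz in the Frobenius norm. Since $N\ge d$, (2.6) gives a constant $C_2=C_2(\delta)$ with
$$\mathrm{Prob}\{\Lambda(Ue)>(C_1+C_2)/\sqrt q\}\le7^{-n}.$$

In the metric $(\sum_a\|g^a-\tilde g^a\|^2)^{1/2}$, the orthonormal $q$-frames in $L_0$ have a $1$-net of size at most $(3\sqrt q)^{qr}\le3^n$. Take a union bound over this net and over the at most $2^n$ sets $Y$, and then use (4.1) once more. This proves (R2) with $C_0=C_1+C_2+1$. ∎

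## 5 Weak Neighborliness and the Number of Questions

### 5.1 Proof of Theorem 3

*Lower bound.* Condition on the internal randomness of the procedure. Let $F_1,F_2,\dots$ be the questions it asks when every answer is "face", and let $A_0$ be its output in that case, if it stops. None of these depends on $A$.

Condition also on the unordered set of columns of $A$. This fixes every $\varphi_j$ and leaves the labelling uniform. Supersets of non-faces are non-faces, so each $F_\ell$ is a non-face with conditional probability $\varphi_{|F_\ell|}\le\varphi_k$. The chance that a non-face occurs among the first $t/\varphi_k$ of them is therefore at most $t$.

Outside that event, a procedure that stops within $t/\varphi_k$ questions outputs $A_0$. Now (2.7) gives (i).

*Upper bound.* Choose a constant $\varepsilon'>0$ so small that, with $\ell=\lfloor\varepsilon'n\rfloor$ and $n$ large,
$$2\ell+1\le\varepsilon n,\qquad n\sum_{j\le2\ell+1}\binom nj\le e^{\varepsilon n}.$$

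Ask about independent uniform $k$-sets until a non-face $S$ appears. If $\varphi_k>0$, this takes at most $n/\varphi_k$ questions, except with probability $e^{1-n}$.

Next ask about every $F$ with $|F\triangle S|\le2\ell+1$. If one of these is a non-face smaller than $S$, replace $S$ by it and repeat. There are at most $n$ rounds, and no question involves more than $k+\varepsilon n$ vertices.

At the end we know the status of every $F$ with $|F\setminus S|\le\ell$:

- If $|S\setminus F|\le\ell+1$, we have asked about $F$.
- Otherwise, add elements of $S$ to $F$ to obtain $F'$ with $|S\setminus F'|=\ell+1$. Then $|F'|<|S|$ and $|F'\triangle S|\le2\ell+1$. So $F'$ is a face, and hence so is $F$.

Output any member of $\mathcal R_n$ consistent with the answers. Theorem 2 gives (ii). ∎

### 5.2 Proof of Corollary 1.1

We use two known facts about $k=\lfloor\rho d\rfloor$.

- If $\rho<\rho_N(\delta)$, then $\mathrm{Prob}\{\varphi_k=0\}\to1$ [9, Theorem 1].
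- The probability $\mathbb E\varphi_k$ that a fixed $k$-set is a non-face is exponentially small in $n$ if $\rho<\rho_{VS}(\delta)$, and tends to one if $\rho>\rho_{VS}(\delta)$. See [18], [9, §4] and, for the two-sided form, [2, Theorem I].

Part (a) follows from the first fact and Theorem 3(i). Part (b) follows from the second fact, Markov's inequality and Theorem 3(i). For (c), apply Theorem 3(ii) at a proportion between $\rho_{VS}$ and $\rho$, and let $\varepsilon$ and $\zeta$ tend slowly to zero.

For (d), by Theorem 1 it suffices to show that $k_*\le\rho_1d$ with probability tending to one, for some $\rho_1<\rho_{VS}$. A gap between the strong and weak thresholds is familiar, and we include a short argument for completeness.

Fix $\rho'\in(\rho_{VS},1)$ and a set $S$ of size $\lfloor\rho'd\rfloor$. With probability tending to one, $S$ is a non-face. Use the matrices $B$ and $G$ of Section 4. Let $G_i$ be the rows of $G$, and let $\bar G_S$ be the mean of those in $S$. The rows of $B$ outside $S$ are functions of $\bar G_S$ and $(G_i)_{i\notin S}$. So we can choose $x$, as a function of these data, with $|x|=1$ and $Bx\ge0$ off $S$.

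For $i\in S$,
$$(Bx)_i=(G_i-\bar G_S)\cdot x+\mu,$$
where $\mu$ is the mean of $Bx$ over $S$. With probability tending to one,
$$|\mu|\le3\sqrt{n/|S|}\le K,\qquad K:=3/\sqrt{\delta\rho_{VS}} .$$
Given the data, the terms $(G_i-\bar G_S)\cdot x$ form a standard normal sample minus its mean. Hence at most $(\Phi(K)+o_P(1))|S|$ coordinates of $Bx$ are negative, and these form a non-face.

The constant $K$ does not depend on $\rho'$. We may therefore choose $\rho'$ and $\rho_1$ with $\Phi(K)\rho'<\rho_1<\rho_{VS}$. ∎

## References

[1] F. Affentranger and R. Schneider. Random projections of regular simplices. *Discrete Comput. Geom.* 7 (1992).

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).

[3] Y. M. Baryshnikov and R. A. Vitale. Regular simplices and Gaussian samples. *Discrete Comput. Geom.* 11 (1994).

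[4] M. M. Bayer. Graphs, skeleta and reconstruction of polytopes. arXiv:1710.00118.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981).

[6] J. Dancis. Triangulated $n$-manifolds are determined by their $[n/2]+1$-skeletons. *Topology Appl.* 18 (1984).

[7] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12 (1984).

[8] J. Díaz, C. McDiarmid and D. Mitsche. Learning random points from geometric graphs or orderings. arXiv:1809.09879.

[9] D. L. Donoho and J. Tanner. Neighborliness of randomly-projected simplices in high dimensions. *Proc. Natl. Acad. Sci. USA* 102 (2005).

[10] S. Franz and G. Parisi. The simplest model of jamming. *J. Phys. A* 49 (2016).

[11] F. Frick, A. Newman and W. Pegden. Youden's demon is Sylvester's problem. *Mathematika* 71 (2025).

[12] X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni and J. Volec. Limits of order types. arXiv:1811.02236.

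[13] B. Grünbaum. *Convex Polytopes*, second edition. Springer, 2003.

[14] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[15] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[16] I. Novik and H. Zheng. Affine stresses: the partition of unity and Kalai's reconstruction conjectures. arXiv:2208.06693.

[17] Y. Plan and R. Vershynin. One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.* 66 (2013).

[18] A. M. Vershik and P. V. Sporyshev. Asymptotic behavior of the number of faces of random polyhedra and the neighborliness problem. *Selecta Math. Soviet.* 11 (1992).

[19] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11 (1962).
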